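\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{ControlSynth Neural ODEs: Exact Convergence Conditions\\ and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ControlSynth Neural ODEs (CSODEs) are continuous-time networks built from a linear term, parallel nonlinear subnetworks and an additive control term. Mei, Zheng and Li gave linear matrix inequalities (LMIs) as a sufficient condition for convergence, meaning that each bounded input has a unique bounded response, which is globally asymptotically stable. In this paper, we give necessary and sufficient conditions, for all continuous activations. A $\tanh$ network is convergent exactly when its linear part is Hurwitz and no product of exponentials of its Jacobians has spectral radius above one. No stability margin is needed, and the spectral condition is equivalent to a hierarchy of LMIs. Convergence need not be exponential, but for analytic activations it is always at least algebraic. When the inner weight matrix has full row rank, every convergent $\tanh$ network of dimension $n$ forgets its initial state at rate $t^{-1/(3^n-1)}$, and its response is H\"older continuous in the input with exponent $3^{-n}$. Finally, an explicit network shows that both exponents are optimal for every $n$.
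\end{abstract}

\section{Introduction}

Neural ODEs \cite{chen} describe the evolution of a state by a learned vector field. When such a model is driven by an input, one wants its long-term prediction to be determined by the input and not by the initial state. This property is convergence in the sense of Demidovich \cite{pavlov}. Mei, Zheng and Li \cite{mei} introduced CSODEs, and their Theorem~1 derives convergence from a family of LMIs together with sign, monotonicity and incremental quadratic conditions on the activations.

That theorem, like the more recent tests reviewed in Section~\ref{sec:related}, is only a sufficient condition. If the LMIs are infeasible, nothing is learned about the network. This leaves two questions: which CSODEs are convergent, and how slowly can a convergent one forget its initial state? The difficulty lies at the stability threshold. There the linearization can be marginally stable or even polynomially unstable, and convergence comes from the curvature of the activations.

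Our contributions are the following. Theorem~\ref{thm:exact} characterizes convergence for arbitrary weights and continuous activations. For analytic activations it reduces to boundedness and a spectral condition, and it yields an algebraic rate. Theorem~\ref{thm:box} gives a condition that involves the activations only through their ranges of slopes. It covers non-analytic activations, is necessary when the inner weight matrix has full row rank, and has explicit exponents that do not depend on the width. Theorem~\ref{thm:lmi} puts the conditions in LMI form. Theorem~\ref{thm:example} shows that the exponents are optimal, using a convergent network that neither the Lyapunov function of \cite{mei} nor contraction in any norm can certify.

\section{ControlSynth Neural Ordinary Differential Equations}

The model of \cite{mei} is
\[
\dot x=A_0x+\sum_{j=1}^M A_jf_j(W_jx)+g(u(t)),\qquad x\in\R^n,
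\]
with componentwise activations. We stack the subnetworks into $A=[A_1\ \cdots\ A_M]$, with columns $a_1,\dots,a_k$, and $W=[W_1^\top\ \cdots\ W_M^\top]^\top$, with rows $w_1^\top,\dots,w_k^\top$. From now on $f_i$ is the scalar activation of neuron $i$, and $v=g(u)$. The model becomes
\begin{equation}\label{eq:model}
\dot x=F(x)+v(t),\qquad F(x)=A_0x+\sum_{i=1}^k a_if_i(w_i^\top x).
\end{equation}
A neuron with $w_i=0$ only adds a constant to $v$, so we assume $w_i\ne0$. The hypotheses of \cite[Theorem~1]{mei} do not involve $g$ or $u$. Its conclusion therefore concerns all bounded measurable $v$, and this is the property we characterize.

\section{Related Work}\label{sec:related}

\paragraph{Sufficient Conditions}
The classical tests of Demidovich and Yakubovich use a quadratic function of the difference of two solutions \cite{pavlov}. The function in \cite{mei} adds integrals of the activations. Gokhale, Proskurnikov, Kawano and Bullo \cite{gokhale} give the sharpest LMIs obtainable from incremental multipliers for Euclidean contraction of recurrent networks. Davydov, Proskurnikov and Bullo \cite{davydov} treat weighted $\ell_1$ and $\ell_\infty$ norms. Guiver \cite{guiver} obtains semi-global incremental stability of Lur'e systems under passivity conditions. In contrast, our conditions fix no class of Lyapunov functions in advance and are also necessary.

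\paragraph{Converse Results}
Fromion and Scorletti \cite{fromion} relate incremental stability to the stability of linearizations. Duvall and Sontag \cite{duvall} show that a metric which is contracting under all additive inputs must be constant. \'Alvarez-L\'opez, Ortega and Rossmannek \cite{alvarez} show that, under dissipativity, uniqueness of bounded past solutions is equivalent to pullback attraction. We use a compactness argument of the same kind. These results do not decide from the weights whether a network on the threshold is convergent.

\paragraph{Behavior at the Threshold}
Mayer \cite{mayer} proves the echo state property for discrete-time networks whose weight matrix has largest singular value one, and studies power-law forgetting. Lins \cite{lins} proves that a real analytic nonexpansive map cannot have a bounded fixed point set with more than one element. Analyticity is used similarly for autonomous nonexpansive flows in \cite{jafarpour}. Our proof of Theorem~\ref{thm:exact}(c) builds on this idea and makes it quantitative and uniform over inputs. We know of no earlier version of the $n$-fold loss estimate in Lemma~\ref{lem:chain} or of the optimal exponents it gives.

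\paragraph{Switched Linear Systems}
Lemma~\ref{lem:staging} is classical in substance; see \cite{jungers} for extremal norms and \cite{radjavi} for the trace argument. The tensor lifting in Theorem~\ref{thm:lmi} is due to Blondel and Nesterov \cite{blondel}. Averaging a nonlinearity by a fast input is the dither technique of Zames and Shneydor \cite{zames}. Lemma~\ref{lem:chain} is related to Wirth's strict monotonicity theorem for the joint spectral radius \cite{wirth}.

\section{Theoretical Results: Convergence Analysis}\label{sec:theory}

The following assumption holds throughout.

\begin{asmp}\label{as:cont}
Each $f_i:\R\to\R$ is continuous.
\end{asmp}

\begin{rem}
No sign, monotonicity or Lipschitz condition is imposed. Every activation allowed in \cite{mei} is included, and biases can be absorbed into the $f_i$.
\end{rem}

\begin{mydef}
The network \eqref{eq:model} is \emph{convergent} if the following holds for every $v\in L^\infty(\R,\R^n)$. All solutions continue to $+\infty$, exactly one solution is bounded on $\R$, and this solution is Lyapunov stable and attracts all others.

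The network is \emph{bounded-input bounded-state} (BIBS) if for every $R$ there is $R'$ such that $\|x(0)\|\le R$ and $\|v\|_\infty\le R$ imply $\|x(t)\|\le R'$ for all $t\ge0$.
\end{mydef}

Input-to-state stability, which is the purpose of the first group of LMIs in \cite{mei}, implies BIBS. For bounded activations, BIBS just means that $A_0$ is Hurwitz (Appendix~\ref{app:details}).

For a smooth, compactly supported probability density $\rho$ on $\R^n$, put $F_\rho(x)=\int F(x+y)\rho(y)\,dy$. Let $\Sigma_i$ be the closure of the set of chord slopes $(f_i(s)-f_i(s'))/(s-s')$. It is an interval, possibly unbounded. We use the set of \emph{averaged Jacobians} and the \emph{slope box},
\[
\cJ=\{DF_\rho(0):\rho\text{ as above}\},\qquad
\cB=\Big\{A_0+\sum_i d_ia_iw_i^\top: d_i\in\Sigma_i\Big\}.
\]

\begin{mydef}
A set $\cM$ of $n\times n$ matrices is \emph{non-amplifying} if every product $e^{t_pX_p}\cdots e^{t_1X_1}$, with $X_l\in\cM$ and $t_l\ge0$, has spectral radius at most one.

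A \emph{staging} of $\cM$ consists of a basis in which all $X\in\cM$ are block lower triangular, with block sizes $n_1,\dots,n_q$, and of norms $|\cdot|_j$ on $\R^{n_j}$ such that $|e^{tX_{jj}}\xi|_j\le|\xi|_j$ for all $X\in\cM$, $t\ge0$ and $\xi$.
\end{mydef}

\begin{lem}\label{lem:staging}
A set is non-amplifying if and only if it has a staging. A staging of a set is also a staging of its closed convex hull.
\end{lem}

If $F$ is $C^1$, one may therefore replace $\cJ$ by $\{DF(x):x\in\R^n\}$ (Appendix~\ref{app:details}).

Given a staging of $\cJ$, write $x=(x_1,\dots,x_q)$ and $x_{<j}=(x_1,\dots,x_{j-1})$. Two solutions on $[0,\infty)$ with the same bounded input form a \emph{rigid pair} if, for some $j$, we have $x_{<j}\equiv y_{<j}$ and $|x_j-y_j|_j$ is a positive constant.

Rates will be expressed by the estimate
\begin{equation}\label{eq:rate}
\|x(t)-y(t)\|\le C\Big((1+t)^{-1/(N-1)}+\|v-v'\|_\infty^{1/N}\Big),\qquad t\ge0.
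\end{equation}
Here $x$ and $y$ are any solutions with inputs $v$ and $v'$, the initial states and the inputs are bounded by $R$, and $C$ depends only on $R$ and the network.

\paragraph{Convergence Conditions}
We can now state the main result.

\begin{thm}\label{thm:exact}
\begin{enumerate}
\item[(a)] If \eqref{eq:model} is convergent, then it is BIBS and $\cJ$ is non-amplifying.
\item[(b)] Suppose these two conditions hold, and fix any staging of $\cJ$. Then \eqref{eq:model} is convergent if and only if it has no rigid pair.
\item[(c)] Suppose the activations are real analytic. Then \eqref{eq:model} is convergent if and only if it is BIBS and $\cJ$ is non-amplifying. In that case, for every $R$, estimate \eqref{eq:rate} holds with some finite $N>1$.
\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:ab} and~\ref{app:c}. Since the theorem is an equivalence, it covers every network whose convergence can be established by a test that ignores $g$ and $u$. Part (c) applies to $\tanh$, logistic, softplus, GELU and SiLU activations at any width. The proof uses only continuity or analyticity of $F$, so it also applies to subnetworks of any depth.

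\begin{rem}
Rigid pairs matter only at the threshold. If $\cJ+\varepsilon I$ is non-amplifying for some $\varepsilon>0$, then in a staging of that set the distance $|x_j-y_j|_j$ decays exponentially whenever $x_{<j}\equiv y_{<j}$. At the threshold they can occur. The scalar network $\dot x=-x+\max(-1,\min(x,1))+v$ satisfies both conditions in (a) and has an interval of equilibria when $v=0$.
\end{rem}

\paragraph{Explicit Rates}
For $s\neq s'$, define the \emph{margin} of a chord by
\[
m_i(s,s')=|s-s'|\,\operatorname{dist}\Big(\frac{f_i(s)-f_i(s')}{s-s'},\ \R\setminus\Sigma_i\Big).
\]

\begin{asmp}\label{as:chord}
Each $f_i$ is locally Lipschitz, and $m_i(s,s')>0$ for all $s\ne s'$.
\end{asmp}

In words, no chord attains an extreme slope. This holds for $\tanh$, softplus, $s^3$ and the non-analytic softsign $s/(1+|s|)$. We say that the margins have \emph{order} $\mu>1$ if on each bounded set $m_i(s,s')\ge c|s-s'|^\mu$ for some $c>0$.

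\begin{thm}\label{thm:box}
Let Assumption~\ref{as:chord} hold. If \eqref{eq:model} is BIBS and $\cB$ is non-amplifying, then \eqref{eq:model} is convergent. If in addition the margins have order $\mu$, then \eqref{eq:rate} holds with $N=\mu^n$ for every $R$. Conversely, if $W$ has full row rank and \eqref{eq:model} is convergent, then it is BIBS and $\cB$ is non-amplifying.
\end{thm}

The proof is in Appendix~\ref{app:box}. The margin of a neuron leaves room to perturb the error dynamics in both directions. If this perturbation does not affect the norm directly, it passes to another neuron, at the cost of one more power $\mu$. A rank argument shows that at most $n$ neurons are needed.

For $\tanh$ we have $\Sigma_i=[0,1]$ and $\mu=3$ (Appendix~\ref{app:details}). Let $\cV_0=\{A_0+ADW: D\text{ diagonal},\ D_{ii}\in\{0,1\}\}$, whose convex hull is $\cB$. The two theorems give the following.

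\begin{cor}\label{cor:tanh}
Let all activations be $\tanh$.
\begin{enumerate}
\item[(a)] The network is convergent if and only if $A_0$ is Hurwitz and $\{DF(x):x\in\R^n\}$ is non-amplifying.
\item[(b)] If $A_0$ is Hurwitz and $\cV_0$ is non-amplifying, then the network is convergent and \eqref{eq:rate} holds with $N=3^n$. If $W$ has full row rank, every convergent network satisfies these hypotheses.
\end{enumerate}
\end{cor}

The spectral radius is continuous. So by (a), a limit of convergent $\tanh$ networks of fixed size is convergent whenever its linear part is Hurwitz.

\paragraph{LMI Form}
Write $X^{\otimes p}$ for the $p$-th Kronecker power of $X$.

\begin{thm}\label{thm:lmi}
Let all activations be $\tanh$, and let $A_0$ be Hurwitz.
\begin{enumerate}
\item[(a)] The network is convergent, with $N=3^n$ in \eqref{eq:rate}, if there are $P\succ0$ and a diagonal $\Lambda\succeq0$ such that
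\[
\begin{bmatrix}A_0^\top P+PA_0&PA+W^\top\Lambda\\ A^\top P+\Lambda W&-2\Lambda\end{bmatrix}\preceq0 .
\]
\item[(b)] The network is convergent if and only if, for every $\varepsilon>0$, there are a finite set $\cV$ whose convex hull contains all $DF(x)$, a step $h>0$, an integer $p\ge1$ and $P\succ0$ such that
\begin{equation}\label{eq:lmi}
\big((I+hX)^{\otimes p}\big)^\top P\,(I+hX)^{\otimes p}\preceq(1+h\varepsilon)^{2p}P\qquad\text{for all }X\in\cV .
\end{equation}
One feasible instance with $\varepsilon=0$ is already sufficient. If $W$ has full row rank, one can always take $\cV=\cV_0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lmi}. Part (a) is the multiplier LMI of \cite{gokhale} with contraction rate zero. Part (b) removes its conservatism.

\section{A Worst-Case Network}

Let $\chi(s)=s-\tanh s$, and consider
\begin{equation}\label{eq:example}
\dot x_1=-\tfrac1n\chi(x_n)+v_1,\qquad \dot x_i=-x_i+\chi(x_{i-1})+v_i\quad(2\le i\le n).
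\end{equation}
Here the $x_i$ are scalars. This is a $\tanh$ CSODE with one subnetwork and $W=I$.

\begin{thm}\label{thm:example}
Let $n\ge1$ and $N=3^n$.
\begin{enumerate}
\item[(a)] The network \eqref{eq:example} is convergent.
\item[(b)] For $v=0$, the origin is an equilibrium, and the solution from $(1/3,0,\dots,0)$ satisfies
\[
x_1(t)\ge\big(3^{N-1}+(N-1)t\big)^{-1/(N-1)} .
\]
For $v=(\eta,0,\dots,0)$ with $\eta>0$, the equilibrium satisfies $x_1\ge\eta^{1/N}$.
\item[(c)] For $n\ge2$, there is no $C^2$ function $V$ with $\nabla V(0)=0$ and $\nabla^2V(0)\succ0$ such that $V(y-x)$ is nonincreasing along all pairs of solutions with a common input.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:example}. By (b), neither exponent in Corollary~\ref{cor:tanh}(b) can be improved, and the network is not contracting in any norm. By (c), it has no quadratic incremental Lyapunov function, even a non-strict one. Part (c) also rules out the function
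\[
\xi^\top\tilde P\xi+2\sum_i\tilde\Lambda_i\int_0^{\xi_i}\tanh s\,ds
\]
of \cite{mei}. Its Hessian at the origin is $2(\tilde P+\tilde\Lambda)$, which the conditions there require to be positive definite.

\section{Conclusion}

We replaced the sufficient convergence condition for CSODEs by a necessary and sufficient one. For analytic activations, boundedness and a spectral condition decide convergence, including at the threshold. For $\tanh$ networks whose inner weight matrix has full row rank, the worst-case forgetting rate is exactly $t^{-1/(3^n-1)}$.

\paragraph{Limitations and Future Work}
Our conditions are exact for the class of all bounded inputs. A network that fails them may still converge for a particular control term $g$. For ReLU and other activations with affine pieces, the threshold case is characterized only through rigid pairs. When $W$ does not have full row rank and $\cB$ is amplifying, the exponent in Theorem~\ref{thm:exact}(c) is not explicit. Finally, the size of \eqref{eq:lmi} grows quickly with $p$, and we do not claim an efficient decision procedure.

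\begin{thebibliography}{99}\small
\bibitem{alvarez} A.~\'Alvarez-L\'opez, J.-P.~Ortega, and F.~Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.
\bibitem{blondel} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 27:256--272, 2005.
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{davydov} A.~Davydov, A.~V. Proskurnikov, and F.~Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. arXiv:2110.08298.
\bibitem{duvall} A.~Duvall and E.~D. Sontag. Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs. arXiv:2310.03241.
\bibitem{fromion} V.~Fromion and G.~Scorletti. Connecting nonlinear incremental Lyapunov stability with the linearizations Lyapunov stability. \emph{Proc. CDC--ECC}, 2005.
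\bibitem{gokhale} A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026. See also arXiv:2604.15238.
\bibitem{guiver} C.~Guiver. Passivity theorems for input-to-state stability of forced Lur'e inclusions and equations, and consequent entrainment-type properties. \emph{ESAIM: COCV}, 31:22, 2025.
\bibitem{jafarpour} S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo. Weak and semi-contraction for network systems and diffusively-coupled oscillators. arXiv:2005.09774.
\bibitem{jungers} R.~Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{lins} B.~Lins. A unified approach to nonlinear Perron--Frobenius theory. \emph{Linear Algebra Appl.}, 675:48--89, 2023.
\bibitem{mayer} N.~M. Mayer. Echo state condition at the critical point. arXiv:1411.6757.
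\bibitem{mei} W.~Mei, D.~Zheng, and S.~Li. ControlSynth Neural ODEs: modeling dynamical systems with guaranteed convergence. \emph{NeurIPS}, 2024. arXiv:2411.02292.
\bibitem{pavlov} A.~Pavlov, A.~Pogromsky, N.~van de Wouw, and H.~Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems Control Lett.}, 52:257--261, 2004.
\bibitem{radjavi} H.~Radjavi and P.~Rosenthal. \emph{Simultaneous Triangularization}. Springer, 2000.
\bibitem{wirth} F.~Wirth. The generalized spectral radius is strictly increasing. \emph{Linear Algebra Appl.}, 395:141--153, 2005.
\bibitem{zames} G.~Zames and N.~A. Shneydor. Dither in nonlinear systems. \emph{IEEE Trans. Automat. Control}, 21:660--667, 1976.
\end{thebibliography}

\appendix

\section{Further Technical Details for Section~\ref{sec:theory}}\label{app:details}

\paragraph{The sets $\cJ$ and $\cB$}
If $F$ is $C^1$, then $DF_\rho(0)=\int DF\,\rho$. Letting $\rho$ concentrate at a point shows that $\cJ$ and $\{DF(x)\}$ have the same closed convex hull.

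In general, $DF_\rho(0)=A_0+\sum_id_ia_iw_i^\top$, where $d_i$ is the derivative of $\int f_i(w_i^\top y+s)\rho(y)\,dy$ at $s=0$. This is a limit of averages of chord slopes, so $\cJ\subset\cB$.

Suppose $W$ has full row rank. We can then choose $\rho$ so that each $w_i^\top y$ has the uniform law on a prescribed interval, convolved with a narrow smooth bump. As the bump shrinks, $d_i$ tends to the slope of the chord over that interval. Hence $\cJ$ is dense in $\cB$.

\paragraph{Bounded activations}
If $A_0$ is Hurwitz, BIBS follows from variation of constants. Otherwise, $\dot x=A_0x+v_0$ has an unbounded solution for some bounded $v_0$. That curve also solves \eqref{eq:model} with the bounded input $v_0-\sum_ia_if_i(w_i^\top x)$.

\paragraph{Margins of $\tanh$}
With $z=|s-s'|$, we have $z-|\tanh s-\tanh s'|\ge z-2\tanh(z/2)$. This is at least $cz^3$ for bounded $z$. On bounded sets the chord slopes are also bounded away from zero. So the margins have order $3$.

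\section{Notation and Proofs}

\subsection{Related Notation}

We write $\|\cdot\|$ for the Euclidean norm. Given a norm $|\cdot|$ with dual $|\cdot|_*$, a vector $\ell$ \emph{supports} $\xi$ if $|\ell|_*\le1$ and $\ell^\top\xi=|\xi|$. For an absolutely continuous curve $\xi$ and almost every $t$,
\begin{equation}\label{eq:deriv}
\tfrac{d}{dt}|\xi(t)|=\ell^\top\dot\xi(t)\qquad\text{for every $\ell$ supporting }\xi(t).
\end{equation}
Indeed, $s\mapsto|\xi(s)|-\ell^\top\xi(s)$ has a minimum at $t$. It follows that $e^{tX}$ is nonexpansive for all $t\ge0$ if and only if
\begin{equation}\label{eq:diss}
\ell^\top X\xi\le0\qquad\text{whenever $\ell$ supports }\xi .
\end{equation}

We also use a standard \emph{limit principle}. A sequence of uniformly bounded solutions with uniformly bounded inputs has a subsequence that converges locally uniformly to a solution, with the inputs converging weak-$*$. This follows from the Arzel\`a--Ascoli theorem and the integral form of \eqref{eq:model}.

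\subsection{Proof of Lemma~\ref{lem:staging}}

A staging makes the diagonal blocks of each product nonexpansive, so the set is non-amplifying. The claim about convex hulls follows from \eqref{eq:diss}.

For the converse, choose a common block lower triangular form of $\cM$ with irreducible diagonal blocks. Let $\mathcal S_j$ be the semigroup generated by the $e^{tX_{jj}}$, with $X\in\cM$ and $t\ge0$, and let $\mathcal A$ be its linear span. The algebra $\mathcal A$ acts irreducibly.

Suppose $Z\in\mathcal A$ satisfies $\operatorname{tr}(YZ)=0$ for all $Y\in\mathcal A$. Then all positive powers of $YZ$ have trace zero, so each $YZ$ is nilpotent. If $Z\xi\ne0$, irreducibility gives $Y$ with $YZ\xi=\xi$, which is impossible. Thus $Z=0$.

Choose a basis $(Y_l)$ of $\mathcal A$ inside $\mathcal S_j$. We have shown that $Z\mapsto(\operatorname{tr}(Y_lZ))_l$ is injective on $\mathcal A$. If $\cM$ is non-amplifying, each coordinate of this map is bounded by $n_j$ on $\mathcal S_j$. So $\mathcal S_j$ is bounded, and the norms $|\xi|_j=\sup_{S\in\mathcal S_j}\|S\xi\|$ give a staging. \qed

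\medskip
We record a consequence. If $\cM$ is amplifying, then some $\mathcal S_j$ is unbounded. The vectors with bounded orbit form a proper invariant subspace, which must be $\{0\}$. By compactness of the unit sphere, there are $S_1,\dots,S_L\in\mathcal S_j\setminus\{I\}$ with
\begin{equation}\label{eq:expand}
\max_l\|S_l\xi\|\ge4\|\xi\|\qquad\text{for all }\xi\in\R^{n_j}.
\end{equation}

\subsection{The Cascade Structure}

Translates of densities are densities, so $DF_\rho(x)\in\cJ$ for all $x$. Moreover, $F_\rho\to F$ as $\rho$ concentrates at the origin. Hence, if $\cJ$ is block lower triangular, the block $F_j$ depends only on $(x_{<j},x_j)$. We call
\begin{equation}\label{eq:stage}
\dot z=F_j(x_{<j}(t),z)+v_j(t)
\end{equation}
the equation of \emph{stage $j$}. A solution of the first $j$ stages can be completed by solving the later ones. Under BIBS the completion cannot blow up, and the BIBS bounds apply to the first $j$ stages.

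Now fix a staging of $\cJ$. Integrating \eqref{eq:diss} along a segment for $F_\rho$ and passing to the limit gives
\begin{equation}\label{eq:onesided}
\ell^\top\big[F_j(x_{<j},z+\xi)-F_j(x_{<j},z)\big]\le0\qquad\text{whenever $\ell$ supports }\xi .
\end{equation}
By \eqref{eq:deriv}, the flow $\phi_t$ of \eqref{eq:stage} is nonexpansive in $|\cdot|_j$. If one of two solutions has an additional forcing $b(t)$, their distance grows at rate at most $|b(t)|_j$. Induction over the stages shows that solutions of \eqref{eq:model} are unique in forward time.

\begin{lem}\label{lem:pursuit}
Assume BIBS, and fix a staging of $\cJ$ and a bound $R$. The following holds for all sufficiently large $T$. If $x$ is a solution with $\|x(0)\|\le R$ and $\|v\|_\infty\le R$, and if $z=x_j(0)$ and $|e|_j=1$, then
\[
|\phi_T(z+Te)-\phi_T(z)|_j\le T/2 .
\]
\end{lem}

\begin{proof}
Put $y(t)=\phi_t(z+Te)$. Let $\eta$ start at $z$ and solve \eqref{eq:stage} with the additional forcing $(y-\eta)/|y-\eta|_j$ until it meets $y$. Set $\eta=y$ afterwards. By \eqref{eq:deriv} and \eqref{eq:onesided}, the distance decreases at rate at least one before the meeting, so $\eta(T)=y(T)$. The additional forcing has norm at most one. Hence BIBS bounds both $\eta(T)$ and $\phi_T(z)$ by a constant independent of $T$.
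\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(a) and (b)}\label{app:ab}

\paragraph{Convergence implies BIBS}
Suppose BIBS fails for some $R$. For each $m$ there is then a solution segment that starts in the ball of radius $R$, has input bounded by $R$, and reaches norm $m$.

We join these segments. After each one, apply zero input until the state enters a fixed ball that contains a neighborhood of the bounded zero-input solution. Then follow a straight line, in unit time, to the start of the next segment. The input $\dot x-F(x)$ needed on these lines is bounded independently of $m$. The result is an unbounded solution with a bounded input, contradicting convergence.

\paragraph{Convergence implies that $\cJ$ is non-amplifying}
Suppose $\cJ$ is amplifying. Take the basis, the index $j$ and the matrices $S_l$ of \eqref{eq:expand}. For $p\in\R^n$, put
\[
G(p,\xi)=F_j(p_{<j},p_j+\xi)-F_j(p_{<j},p_j).
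\]
Each $S_l$ comes from a piecewise constant family of densities $\rho_t$, $0\le t\le T_l$. The averaged equation $\dot\xi=\int G(p,\xi)\rho_t(p)\,dp$ is smooth in $\xi$ and has the equilibrium $0$. Its time-$T_l$ map $\Theta_l$ has derivative $S_l$ there. Fix $r>0$ so small that every $\Theta_l$ is defined on $\|\xi\|\le r$ and satisfies $\|\Theta_l(\xi)-S_l\xi\|\le\|\xi\|$ on this ball.

For each $l$, choose uniformly bounded piecewise linear paths $p_m:[0,T_l]\to\R^n$, beginning and ending at $0$, such that the measures $dt\,\delta_{p_m(t)}$ converge weakly to $dt\,\rho_t(p)\,dp$. To construct them, approximate $\rho_t$ by finitely many point masses. Visit these points cyclically, with a short period and dwell times proportional to the masses. Let the transitions take a vanishing fraction of the time.

Consider solutions of $\dot\xi=G(p_m(t),\xi)$ with $\|\xi(0)\|=r$. They are equi-Lipschitz until they leave a fixed large ball, and any uniform limit as $m\to\infty$ solves the averaged equation. The averaged solutions are unique and stay well inside that ball. So for large $m$, every such solution exists on $[0,T_l]$ and ends within distance $r$ of $\Theta_l(\xi(0))$. Fix one such path for each $l$. By \eqref{eq:expand}, from any $\xi$ of norm $r$, one of these $L$ paths leads to norm at least $4r-r-r=2r$.

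After using that path, hold $p=0$. Convergence under the constant input $-F(0)$ forces $\|\xi\|$ to return to $r$. Repeat forever. The resulting curve $p$ is bounded and Lipschitz, so it solves \eqref{eq:model} with the bounded input $v=\dot p-F(p)$. The curve $(p_{<j},p_j+\xi)$ solves the first $j$ stages with the same input, and we complete it to a solution. Since $\xi$ does not tend to zero, this contradicts convergence. Part (a) is proved.

\paragraph{Part (b)}
A rigid pair clearly rules out convergence. Suppose there is none.

The solutions with $x(-m)=0$ are uniformly bounded by BIBS, so the limit principle gives a solution $\bar x$ bounded on $\R$. Suppose $x$ and $y$ are two different bounded solutions on $\R$ with the same input. Let $j$ be the first stage in which they differ. The function $|x_j-y_j|_j$ is bounded, nonincreasing and not identically zero, so it has a positive limit at $-\infty$. A limit of the shifted pairs $(x(\cdot-m),y(\cdot-m))$ is then a rigid pair. Hence the bounded solution is unique, for every bounded input.

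Suppose that solutions $x^m$ start in a fixed ball at times $s_m$, and that $\|x^m(t_m)-\bar x(t_m)\|\ge\varepsilon>0$ with $t_m\ge s_m$. If $t_m-s_m$ were unbounded, shifting by $t_m$ and passing to a limit would give two different bounded solutions on $\R$ with one input. So $t_m-s_m$ is bounded, which proves uniform attraction.

If also $\|x^m(s_m)-\bar x(s_m)\|\to0$, shifting by $s_m$ gives in the limit two different forward solutions with the same initial state and input. This is impossible, which proves stability. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(c)}\label{app:c}

We first reduce \eqref{eq:rate} to an estimate for each stage. Say that stage $j$ has \emph{exponent $N_j>1$ at radius $R$} if there are $T,c>0$ such that
\begin{equation}\label{eq:loss}
|\xi(T)|_j\le|\xi(0)|_j-c\,|\xi(0)|_j^{N_j},\qquad \xi=y_j-x_j,
\end{equation}
for all pairs of solutions with $x_{<j}\equiv y_{<j}$ whose initial states and common input are bounded by $R$. The estimate remains true when $T$ is increased.

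\begin{lem}\label{lem:rate}
Let $F$ be locally Lipschitz, assume BIBS, and fix a staging of $\cJ$. For each $R$ there is $R_1$ such that, if every stage $j$ has exponent $N_j$ at radius $R_1$, then \eqref{eq:rate} holds with $N=N_1\cdots N_q$.
\end{lem}

\begin{proof}
Choose $R_1\ge R$ to bound every vector whose blocks are blocks of states reachable with data bounded by $R$. Use one $T$ for all stages. Put $\delta_j=|x_j-y_j|_j$ and $\varepsilon=\|v-v'\|_\infty\le2R$. Constants below are independent of the solutions and of $\varepsilon$.

The curve $y_j$ solves \eqref{eq:stage}, driven by $x_{<j}$ and $v_j$, with an additional forcing of size at most $C(\varepsilon+\sum_{l<j}\delta_l)$. On $[mT,(m+1)T]$, compare it with the solution without this forcing that starts at $y_j(mT)$. This gives
\[
\delta_j((m+1)T)\le\delta_j(mT)-c\,\delta_j(mT)^{N_j}+E_m,\qquad \delta_j(t)\le\delta_j(mT)+E_m,
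\]
where $E_m=C(\varepsilon+\sup\sum_{l<j}\delta_l)$, and both $t$ and the supremum range over that interval.

Put $b_m=(1+m)^{-1/(N-1)}+\varepsilon^{1/N}$ and $\beta_m=b_m^{N_{j+1}\cdots N_q}$. We prove by induction on $j$ that $\delta_j\le C\beta_m$ on $[mT,(m+1)T]$. Since $b_m$ is bounded, the induction hypothesis and $\varepsilon\le b_m^N$ give $E_m\le C\beta_m^{N_j}$. Also $\beta_{m+1}\ge\gamma\beta_m$ for a constant $\gamma>0$, and
\[
\beta_m-\beta_{m+1}\le\frac{C\beta_m}{1+m}\le C\beta_mb_m^{N-1}\le C\beta_m^{N_j}.
\]
The last step uses $(N_j-1)N_{j+1}\cdots N_q\le N-1$.

We claim that $\delta_j(mT)\le K\beta_m$ for a large constant $K$. This holds for $m=0$ because $\beta_0\ge1$. Suppose it holds for $m$. If $\delta_j(mT)\le\gamma K\beta_m/2$, the next value is at most $K\beta_{m+1}/2+C\beta_m^{N_j}$. Otherwise it is at most
\[
K\beta_m-\big(c(\gamma K/2)^{N_j}-C\big)\beta_m^{N_j}.
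\]
Both bounds are at most $K\beta_{m+1}$ for large $K$, since $N_j>1$. This completes both inductions. Finally $\beta_m\le Cb_m$, which gives \eqref{eq:rate}.
\end{proof}

Now let the activations be analytic, assume BIBS, and fix a staging of $\cJ$. It suffices to show that every stage has a finite exponent at every radius $R$. This excludes rigid pairs, and Lemma~\ref{lem:rate} gives the rate.

Choose $T\ge1$ as in Lemma~\ref{lem:pursuit}, and larger than all possible values of $|\xi(0)|_j$. For $x$, $z$, $e$ as in that lemma and $\ell$ in the dual unit ball, consider
\[
h(s)=s-\ell^\top\big[\phi_T(z+se)-\phi_T(z)\big],\qquad 0\le s\le T .
\]
We have $h(0)=0$. By nonexpansiveness $h$ is nondecreasing, and by Lemma~\ref{lem:pursuit}, $h(T)\ge T/2$.

By BIBS, all the trajectories involved lie in one compact set, and $F$ extends holomorphically to a complex neighborhood of it. By Gronwall's inequality and holomorphic dependence on initial data, all the functions $h$ extend holomorphically to one connected neighborhood of $[0,T]$, with one common bound.

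We claim that $h(r)\ge cr^{N_j}$ on $[0,T]$, for some $c>0$ and $N_j\ge2$ common to the whole family. By monotonicity it is enough to consider $r\le1$. If the claim fails, there are $h_m$ and $r_m\in(0,1]$ with $0\le h_m<r_m^m/m$ on $[0,r_m]$. By Montel's theorem, along a subsequence $h_m\to h_*$ locally uniformly and $r_m\to r_*$.

If $r_*>0$, then $h_*$ vanishes on an interval. If $r_*=0$, fix $p\ge1$. The divided difference of $h_m$ at the nodes $0,r_m/p,\dots,r_m$ is $O(r_m^{m-p})$, and it tends to $h_*^{(p)}(0)/p!$. So $h_*$ and all its derivatives vanish at $0$. In both cases $h_*\equiv0$, contradicting $h_*(T)\ge T/2$.

For a pair with $r=|\xi(0)|_j>0$, take $e=\xi(0)/r$ and $\ell$ supporting $\xi(T)$. Then $h(r)=|\xi(0)|_j-|\xi(T)|_j$, and \eqref{eq:loss} follows. \qed

\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}

The key step concerns a linear system in $\R^m$. Let $a_i,w_i\in\R^m$, and let the $\Sigma_i$ be closed intervals with nonempty interior. Call a curve \emph{admissible} if it solves
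\begin{equation}\label{eq:lin}
\dot\xi=H(t)\xi,\qquad H(t)=H_0+\sum_id_i(t)a_iw_i^\top,
\end{equation}
for some bounded measurable slopes $d_i(t)\in\Sigma_i$.

\begin{lem}\label{lem:chain}
Suppose a norm $|\cdot|$ is nonincreasing along all admissible curves. Suppose there is $T$ such that, from every initial point, some admissible curve satisfies $|\xi(T)|\le|\xi(0)|/2$. Then for every $L$ there is $c\in(0,1)$ with the following property.

Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing. Let $\xi$ be admissible with $|d_i|\le L$ and $r=|\xi(0)|>0$. Assume that
\begin{equation}\label{eq:room}
\Big[d_i(t)-\frac{\psi(|z_i|)}{|z_i|},\ d_i(t)+\frac{\psi(|z_i|)}{|z_i|}\Big]\subset\Sigma_i
\qquad\text{whenever $a_i\ne0$ and }z_i=w_i^\top\xi(t)\ne0 .
\end{equation}
Then $|\xi(T)|\le r-\Psi^{\circ m}(r)$, where $\Psi^{\circ m}$ is the $m$-fold iterate of $\Psi(s)=c\min\{s,\psi(cs)\}$.
\end{lem}

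\begin{proof}
Let $\Phi$ be the transition matrix of \eqref{eq:lin}. Put $e=\xi(0)/r$, and let $\ell$ support $\xi(T)$. We will take $c\le1/4$, so we may assume $\ell^\top\Phi(T,0)e\ge3/4$.

\emph{Step 1: a short chain exists.}
A \emph{chain} consists of times $0<t_1<\dots<t_p<T$ and neurons $i_1,\dots,i_p$, with $p\ge1$, such that all the \emph{links}
\[
w_{i_1}^\top\Phi(t_1,0)e,\qquad
w_{i_{l+1}}^\top\Phi(t_{l+1},t_l)a_{i_l}\quad(1\le l<p),\qquad
\ell^\top\Phi(T,t_p)a_{i_p}
\]
are nonzero. By hypothesis there are slopes $d'$ whose transition matrix satisfies $\ell^\top\Phi'(T,0)e\le1/2$. Iterated variation of constants expands $\ell^\top(\Phi'(T,0)-\Phi(T,0))e$ in a convergent series. Its terms are integrals of products of links, multiplied by $\prod_l(d'_{i_l}-d_{i_l})(t_l)$. The sum is nonzero, so a chain exists.

Take a shortest chain. Put $\alpha_0=e$, $\alpha_l=\Phi(0,t_l)a_{i_l}$ and $\omega_l^\top=w_{i_l}^\top\Phi(t_l,0)$. Then $\omega_l^\top\alpha_{l-1}\ne0$. Also $\omega_l^\top\alpha_{l'}=0$ for $l'<l-1$, since otherwise we could delete the entries $l'+1,\dots,l-1$ from the chain. So the $p\times p$ matrix $(\omega_l^\top\alpha_{l'-1})_{l,l'}$ is triangular and invertible. This forces $p\le m$.

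\emph{Step 2: uniform constants.}
Consider the triples $(d,e,\ell)$ with $d_i(t)\in\Sigma_i\cap[-L,L]$, $|e|=1$, $|\ell|_*\le1$ and $\ell^\top\Phi(T,0)e\ge3/4$. Give $d$ the weak-$*$ topology of $L^\infty(0,T)$. By the Arzel\`a--Ascoli theorem and uniqueness for linear equations, $\Phi$ depends continuously on $d$, uniformly in its time arguments. So the set of triples is compact, and Step~1 applies to each of them.

A finite cover gives $\tau>0$ and $\kappa\in(0,1]$ with the following property. Each triple has neurons $i_1,\dots,i_p$, with $p\le m$, and disjoint ordered intervals $U_1<\dots<U_p$ of length $\tau$ in $[0,T]$. For $t_l\in U_l$, each link has constant sign and modulus at least $\kappa$.

Let $C_0\ge1$ bound all $|w_i^\top\Phi(t,s)a_{i'}|$ over these triples. Let $2\gamma>0$ be a finite lower bound for the lengths of the $\Sigma_i$. Put
\begin{gather*}
\varepsilon=\min\Big\{\frac12,\frac\gamma4,\frac1{4C_0T}\Big\},\qquad \theta_1=\kappa r,\\
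\nu_l=\varepsilon\min\{\theta_l,\psi(\theta_l/2)\},\qquad \theta_{l+1}=\frac{\kappa\tau\nu_l}{16}.
\end{gather*}

\emph{Step 3: a symmetric perturbation.}
Call a curve $\zeta$ \emph{balanced} if $\zeta(0)=0$ and both $\xi+\zeta$ and $\xi-\zeta$ are admissible. We claim that for each $l\le p$ there is a balanced $\zeta$ which solves $\dot\zeta=H\zeta$ from the start of $U_l$ onward and satisfies
\[
\max\{|w_{i_l}^\top\xi|,\ |w_{i_l}^\top\zeta|\}\ge\theta_l\quad\text{on a subset of $U_l$ of measure at least }\tau/2 .
\]
For $l=1$, take $\zeta=0$. Suppose the claim holds for $l$. Drop the indices on $a,w,d,\Sigma,\theta,\nu$, and put $z=w^\top\xi$. We define a set $E\subset U_l$, a sign $\sigma$ and a balanced curve $\zeta^0$ in two cases.

\emph{Case A: $|z|\ge\theta/2$ on a subset of $U_l$ of measure at least $\tau/4$.} Let $E$ be this subset, $\sigma=1$ and $\zeta^0=0$.

\emph{Case B: otherwise.} Then $|z|<\theta/2$ and $|w^\top\zeta|\ge\theta$ on a subset of $U_l$ of measure at least $\tau/4$. At each time, at least one of $d\pm\gamma$ lies in $\Sigma$. So there are a sign $\sigma$ and a further subset $E$, of measure at least $\tau/8$, on which $d+\gamma\sigma\operatorname{sgn}(w^\top\zeta)\in\Sigma$. Let $\zeta^0=\zeta$.

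In both cases, let
\[
\dot\Delta=H\Delta+\sigma\nu\,1_E\,a,\qquad \Delta(0)=0,\qquad \zeta^1=\zeta^0+\Delta .
\]
Then $|w^\top\Delta|\le C_0T\nu\le\theta/4$. Before $U_l$ we have $\zeta^1=\zeta^0$. From the start of $U_l$ onward, the curves $\xi\pm\zeta^1$ solve \eqref{eq:lin} with the original slopes, except that on $E$ the slope of neuron $i_l$ becomes
\[
d+\frac{\pm\sigma\nu}{z\pm w^\top\zeta^1}.
\]
In Case A the denominator has modulus at least $|z|/2$. The change is therefore at most $2\nu/|z|\le\psi(|z|)/|z|$, which \eqref{eq:room} allows. In Case B the denominator has sign $\pm\operatorname{sgn}(w^\top\zeta)$ and modulus at least $\theta/4$. The change therefore has sign $\sigma\operatorname{sgn}(w^\top\zeta)$ and size at most $4\varepsilon\le\gamma$, which the choice of $E$ allows. So $\zeta^1$ is balanced.

If $l<p$, the next link has constant sign, and hence $|w_{i_{l+1}}^\top\Delta|\ge\kappa\nu\tau/8=2\theta_{l+1}$ throughout $U_{l+1}$. At each time in $U_{l+1}$, one of $|w_{i_{l+1}}^\top\zeta^0|$ and $|w_{i_{l+1}}^\top\zeta^1|$ is then at least $\theta_{l+1}$. One of the two curves has this property on at least half of $U_{l+1}$, which proves the claim for $l+1$.

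If $l=p$, the last link gives $|\ell^\top\Delta(T)|\ge2\theta_{p+1}$ in the same way. So some balanced $\zeta$ has $|\ell^\top\zeta(T)|\ge\theta_{p+1}$.

\emph{Step 4: conclusion.}
The curves $\xi\pm\zeta$ are admissible and start at $\xi(0)$. Therefore
\[
|\xi(T)|+\theta_{p+1}\le\max_\pm\ \ell^\top\big(\xi(T)\pm\zeta(T)\big)\le r .
\]
With $c=\min\{1/4,\kappa/2,\kappa^2\tau\varepsilon/16\}$, we have $\theta_2\ge\Psi(r)$ and $\theta_{l+1}\ge\Psi(\theta_l)$. Since $\Psi$ is nondecreasing and $\Psi(s)\le s$, it follows that $\theta_{p+1}\ge\Psi^{\circ p}(r)\ge\Psi^{\circ m}(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Fix a staging of $\cB$. It is also a staging of $\cJ\subset\cB$. Each $\Sigma_i$ has nonempty interior, so $A_0$ and each $a_iw_i^\top$ are block lower triangular. Write $a_{ij}$ and $w_{ij}$ for the blocks of $a_i$ and $w_i$ in the staging coordinates. If $a_{ij}\ne0$, triangularity forces $w_{il}=0$ for $l>j$.

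Let $x$ and $y$ have a common input and satisfy $x_{<j}\equiv y_{<j}$. Then $\xi=y_j-x_j$ solves \eqref{eq:lin} with $m=n_j$, $H_0=(A_0)_{jj}$ and the vectors $a_{ij},w_{ij}$. For $a_{ij}\ne0$, the slope $d_i(t)$ is that of the chord between $w_i^\top x$ and $w_i^\top y$, and these two numbers differ by $w_{ij}^\top\xi$. When they coincide, or when $a_{ij}=0$, use a fixed point of $\Sigma_i$. On bounded sets the slopes are bounded, because the activations are locally Lipschitz.

The norm $|\cdot|_j$ is nonincreasing along admissible curves, by \eqref{eq:deriv} and \eqref{eq:diss}. Lemma~\ref{lem:pursuit}, applied to $x\equiv0$ and $v=-F(0)$, gives the second hypothesis of Lemma~\ref{lem:chain} after rescaling.

For data bounded by $R$, BIBS keeps all pre-activations in a compact interval. Let $\psi(s)$ be the minimum of $1$ and the infimum of the margins of all chords of length at least $s$ in that interval. This function is nondecreasing, it is positive by Assumption~\ref{as:chord} and compactness, and it satisfies \eqref{eq:room}. Lemma~\ref{lem:chain} therefore excludes rigid pairs, and Theorem~\ref{thm:exact}(b) gives convergence.

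If the margins have order $\mu$, we may take $\psi(s)=c's^\mu$ instead. Then $\Psi^{\circ n_j}(r)\ge c''r^{\mu^{n_j}}$ for bounded $r$, so stage $j$ has exponent $\mu^{n_j}$ at every radius. Lemma~\ref{lem:rate} gives $N=\prod_j\mu^{n_j}=\mu^n$.

If $W$ has full row rank, then $\cJ$ is dense in $\cB$. The converse follows from Theorem~\ref{thm:exact}(a) and Lemma~\ref{lem:staging}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lmi}}\label{app:lmi}

(a) Let $D$ be diagonal with entries in $[0,1]$, and put $\pi=DW\xi$. Then $\pi^\top\Lambda(W\xi-\pi)\ge0$. Evaluating the LMI at $(\xi,\pi)$ gives $\xi^\top P(A_0+ADW)\xi\le0$. So $\cV_0$ has a staging with one block, and Corollary~\ref{cor:tanh}(b) applies.

(b) Suppose \eqref{eq:lmi} holds, and let $Z$ be a product of $l$ matrices $I+hX$ with $X\in\cV$. Since $\|Z^{\otimes p}\|=\|Z\|^p$, we get $\|Z\|\le C(1+h\varepsilon)^l$. In the norm $|\xi|=\sup_Z(1+h\varepsilon)^{-l}\|Z\xi\|$, convexity gives $|I+hJ|\le1+h\varepsilon$ for every Jacobian $J$. Hence
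\[
|e^{tJ}|=e^{-t/h}\big|e^{(t/h)(I+hJ)}\big|\le e^{\varepsilon t}.
\]
A product of such exponentials with total time $t$ has spectral radius at most $e^{\varepsilon t}$. If this holds for all $\varepsilon>0$, or for $\varepsilon=0$, then Corollary~\ref{cor:tanh}(a) gives convergence.

Conversely, suppose the network is convergent. The closed convex hull $\mathcal C$ of the Jacobians is compact and has a staging. In the norm $|\xi|=\sum_j\tau^j|\xi_j|_j$, with $\tau$ small, the off-diagonal part of each $J\in\mathcal C$ has norm at most $\varepsilon/4$. Thus $|e^{tJ}|\le e^{\varepsilon t/4}$.

Choose a finite set $\cV$, within distance $\varepsilon/4$ of $\mathcal C$, whose convex hull contains $\mathcal C$. If $W$ has full row rank, $\cV_0$ is such a set. For $X\in\cV$ we have $|e^{tX}|\le e^{\varepsilon t/2}$, so $|I+hX|\le1+3h\varepsilon/4$ for small $h$. Choose $p$ with $\#\cV\cdot(1+3h\varepsilon/4)^{2p}<(1+h\varepsilon)^{2p}$, and put
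\[
P=\sum_{l\ge0}(1+h\varepsilon)^{-2pl}\sum_{Z}(Z^{\otimes p})^\top Z^{\otimes p},
\]
where the inner sum runs over all $(\#\cV)^l$ products of length $l$. The series converges, and $P\succeq I$. The left sides of \eqref{eq:lmi} are positive semidefinite, and their sum over $X\in\cV$ is $(1+h\varepsilon)^{2p}(P-I)$. So \eqref{eq:lmi} holds. \qed

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

(a) The characteristic polynomial of $A_0$ is $s(s+1)^{n-1}+1/n$. A root with $\operatorname{Re}s\ge0$ would satisfy $0<|s|\le1/n$. Then
\[
|\arg s|+(n-1)|\arg(1+s)|\le\frac\pi2+\frac{n-1}n<\pi,
\]
so $s(s+1)^{n-1}$ could not be negative. Hence $A_0$ is Hurwitz.

The matrices of $\cB$ act by
\[
\dot\xi_1=-\tfrac1n\delta_n\xi_n,\qquad \dot\xi_i=-\xi_i+\delta_{i-1}\xi_{i-1}\quad(i\ge2),\qquad \delta\in[0,1]^n .
\]
Write $s^-=\max(-s,0)$, and define
\[
Q(\xi)=\xi_1+\frac1n\sum_{i\ge2}\xi_i^-,\qquad |\xi|=\max\{Q(\xi),\,Q(-\xi),\,|\xi_2|,\dots,|\xi_n|\}.
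\]
This is a norm, and it bounds every $|\xi_i|$. We check that an active term in the maximum has nonpositive derivative almost everywhere.

If $|\xi_i|=|\xi|$ with $i\ge2$, its derivative is at most $-|\xi_i|+|\xi_{i-1}|\le0$. Next, $\dot\xi_1\le\xi_n^-/n$ and $\frac{d}{dt}\xi_i^-\le\xi_{i-1}^--\xi_i^-$ for $i\ge2$. These bounds telescope to $\dot Q\le\xi_1^-/n$. If $Q(\xi)=|\xi|$, then $\xi_1\ge|\xi|/n\ge0$, so $\dot Q\le0$. The term $Q(-\xi)$ is symmetric. Thus $\cB$ has a staging with one block, and Corollary~\ref{cor:tanh}(b) applies.

(b) We have $0\le\chi(s)\le s^3/3$ for $s\ge0$. As long as $x_1>0$, variation of constants gives $x_i\ge0$ for all $i$. Put $y_i=x_i/x_1^{3^{i-1}}$. As long as $0<x_1\le1/3$ and all $y_i\le1$,
\[
-x_1^N/3\le\dot x_1\le0,\qquad \dot y_i\le-y_i+\tfrac13+3^{i-2}x_1^{N-1}y_i\quad(i\ge2).
\]
At $y_i=1$, the last bound is at most $-2/3+3^{n-1-N}<0$. So these conditions persist for all time. Integrating $\dot x_1\ge-x_1^N$ gives the first claim.

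For the constant input, the equilibrium satisfies $\chi^{\circ n}(x_1)=n\eta$. Hence $x_1>0$ and $x_1^N\ge\eta$.

(c) Suppose $V$ exists, and put $P=\nabla^2V(0)$. Then $\nabla V(\xi)^\top(F(x+\xi)-F(x))\le0$ for all $x$ and $\xi$. Letting $\xi\to0$ gives $PJ+J^\top P\preceq0$ for every Jacobian $J$.

At $x=se_n$, the Jacobian is
\[
J=-\tfrac1n\tanh^2(s)\,e_1e_n^\top-\sum_{i\ge2}e_ie_i^\top .
\]
Since $Je_1=0$, semidefiniteness forces $J^\top Pe_1=0$. The last coordinate of this identity reads $\frac1n\tanh^2(s)P_{11}+P_{n1}=0$ for all $s$. Thus $P_{11}=0$, contradicting $P\succ0$. \qed

\end{document}
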